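\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{\Large\bf The critical regularity of the terminal cost for uniqueness of optimal trajectories in non-coercive Mean Field Games with analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mannucci, Marchi, Mariconda and Tchou proved that, in non-coercive first order Mean Field Games with analytic dynamics, analytic running cost and $C^2$ terminal cost, optimal trajectories are unique after the starting time. We determine how far the assumption on the terminal cost can be weakened. In dimension $d\ge4$, the property holds for all such dynamics and running costs and all bounded terminal costs with modulus of continuity $\omega$ if and only if $\liminf_{r\to0}\omega(r)/\sqrt r=0$. With a $\frac12$-H\"older terminal cost, optimal trajectories can separate with contact of infinite order ($d=4$), and an optimal trajectory can branch at every time ($d=6$). The second example yields a monotone game, started from a Dirac mass, in whose unique equilibrium the atom loses mass at a constant rate. For $d=3$ the critical H\"older exponent is still $\frac12$, but we do not decide the borderline case. For $d=2$ any bounded continuous terminal cost is allowed.
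\end{abstract}

\section{Introduction}

This note concerns the first order Mean Field Game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{lll}
(i)&-\partial_t u+H(x,Du)=F(x,t,m)&\quad\text{in }\R^d\times(0,T)\\
(ii)&\partial_t m-\diver(m\,\partial_pH(x,Du))=0&\quad\text{in }\R^d\times(0,T)\\
(iii)&m(0)=m_0,\quad u(x,T)=G(x,m(T))&\quad\text{on }\R^d,
\end{array}\right.
\end{equation}
with $H(x,p)=\frac12|pB(x)|^2$. The $d\times d$ matrix $B$ may be singular, so that $H$ is not coercive. Let us freeze $m$ and write $f=F(\cdot,\cdot,m)$ and $g=G(\cdot,m(T))$. A player who is at $x$ at time $t$ then minimizes
\begin{equation}\label{cost}
J(\alpha)=\int_t^T\Big[\frac12|\alpha(s)|^2+f(x(s),s)\Big]ds+g(x(T))
\end{equation}
over $\alpha\in L^2([t,T],\R^d)$, subject to
\begin{equation}\label{dyn}
x'(s)=B(x(s))\alpha(s),\qquad x(t)=x.
\end{equation}
The trajectory of a minimizer is called \emph{optimal for $(x,t)$}. We are interested in \emph{uniqueness after the starting time}, that is, in the following property.
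\begin{itemize}
\item[(U)] For every $(x,t)$, every trajectory $x_\star$ which is optimal for $(x,t)$ and every $s\in(t,T)$, the restriction of $x_\star$ to $[s,T]$ is the only optimal trajectory for $(x_\star(s),s)$.
\end{itemize}

Systems like \eqref{MFG} were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. In the coercive case, (U) is a basic step in describing $m$ by a flow; see \cite{C}. In the non-coercive case, Mannucci, Marchi, Mariconda and Tchou \cite[Proposition 2.1 and Appendix]{MMMT1} proved (U) when $B$ and $f$ are analytic and $g$ is of class $C^2$. They show that optimal trajectories solve an analytic Hamiltonian system, and they apply the identity theorem. For less regular coefficients in the plane, they obtained in \cite{MMMT2} uniqueness after a rest time. Mietton and Rizzi \cite{MR} showed that, for smooth non-analytic coefficients, minimizers that solve the Hamiltonian system can branch. We therefore keep $B$ and $f$ analytic, and ask what has to be assumed on $g$.

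The nonsmooth maximum principle \cite{Cl} extends the argument of \cite{MMMT1} to Lipschitz $g$. In the opposite direction, sub-Riemannian geodesics of analytic structures are now known not to be always smooth: see Chitour et al.\ \cite{CJ}, and \cite{CLN,LDL} for later developments. The work closest to ours is that of Rossi, Schiavoni Piazza and Socionovo \cite{RSS}. They found branching geodesics for a polynomial structure on $\R^3$, and lifted them to a Carnot group, where translations move the branching time. These are results for a fixed end point. Their structure on $\R^3$ has step three near the final points of the geodesics, so the ball-box theorem turns their example into a counterexample to (U) with polynomial $B$ and a $\frac13$-H\"older $g$. As far as we know, the range between this exponent and Lipschitz continuity has not been studied. We show that the threshold is $\frac12$ and that, for $d\ge4$, (U) fails at the threshold itself.

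\medskip
\noindent\underline{Notations and Assumptions}. A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$ and $\omega(r)>0$ for $r>0$. We denote by $C^\omega$ the set of bounded functions $g$ on $\R^d$ such that $|g(x)-g(y)|\le C\omega(|x-y|)$ for some $C$. For $\omega(r)=r^\beta$ we write $C^{0,\beta}$. Points are column vectors and covectors are rows. We write $\pi_t(\gamma)=\gamma(t)$. Our hypotheses on $B$ and $f$ are taken from \cite{MMMT1}:
\begin{itemize}
\item[(H1)] $B=(h_{ij})$ is lower triangular, $h_{11}$ is a nonzero constant, and each $h_{ij}$ is an analytic function of $x_1,\dots,x_{i-1}$ with $\|h_{ij}\|_{C^2}<\infty$;
\item[(H2)] $f$ is continuous on $\R^d\times[0,T]$, analytic in $\R^d\times(0,T)$, and $\sup_t\|f(\cdot,t)\|_{C^2}<\infty$.
\end{itemize}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge4$ and $T>0$, and let $\omega$ be a modulus. Property {\rm(U)} holds for all $B$, $f$ satisfying {\rm(H1)--(H2)} and all $g\in C^\omega$ if and only if
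\begin{equation}\label{omega}
\liminf_{r\to0^+}\frac{\omega(r)}{\sqrt r}=0.
\end{equation}
Condition \eqref{omega} is sufficient in every dimension.
\end{theorem}

The sufficiency is the easier half. The necessity comes from the first of the following two systems, both of which satisfy (H1).

\begin{example}\label{ex4}
For $d=4$, let $\chi=e^{-x_1^2-x_2^2}$ and
\[
x_1'=\alpha_1,\qquad x_2'=\alpha_2,\qquad
x_3'=\chi\,\big[(x_1-\tfrac12)^2\alpha_2-x_2\alpha_1\big],\qquad
x_4'=x_3^2e^{-x_3^2}\alpha_1 .
\]
\end{example}

\begin{example}\label{ex6}
For $d=6$, let $\chi=e^{-x_1^2-x_3^2}$, $V=\chi\,(x_1\sin x_2-5x_3)$, $W=\chi\sin x_2$ and
\[
x_1'=\alpha_1,\quad x_2'=\alpha_2,\quad x_3'=\alpha_1\sin x_2,\quad
x_4'=V^2\alpha_1,\quad x_5'=VW\alpha_1,\quad x_6'=W^2\alpha_1 .
\]
\end{example}

\begin{theorem}\label{thm:ex}
Let $T=1$ and $f=0$. For each of the two systems above there is $g\in C^{0,1/2}$ with the following property.
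\begin{enumerate}
\item In Example \ref{ex4}, the optimal trajectories for $(0,0)$ form a one-parameter family of $C^\infty$ curves. They coincide on $[0,\frac12]$ and are pairwise distinct at every later time.
\item In Example \ref{ex6}, the optimal trajectories for $(0,0)$ form a family $(\gamma^c)_{c\in[0,1]}$ such that $\gamma^c(s)=(s,0,\dots,0)$ if and only if $s\le c$. Thus $\gamma^1$ branches at every time in $(0,1)$.
\end{enumerate}
\end{theorem}

In both examples an integral $\int P^2dx_1$ is recorded in the final state, and this keeps the player on the set $\{P=0\}$. The device goes back to Montgomery \cite{M} and to Liu and Sussmann \cite{LS}. In \cite{CJ,RSS} the set $\{P=0\}$ is a singular plane curve. We use such a curve for $d=3$, and our estimate then loses a little in the exponent. To reach $\frac12$ we let $P=0$ encode a \emph{linear differential equation with a singular point}, whose solutions can leave zero. The adjoint equation has a $C^1$ solution. As a result, the length that a player saves by violating the constraint is at most linear in $\|P\|_{L^2}$, up to small errors, and the square root of $\int P^2dx_1$ is a sufficient penalty.

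In low dimension we have the following result.

\begin{theorem}\label{thm:low}
If $d=2$, then {\rm(U)} holds under {\rm(H1)--(H2)} for every bounded continuous $g$. If $d=3$, then for every $\beta\in(0,\frac12)$ there are $B$ satisfying {\rm(H1)} and $g\in C^{0,\beta}$ such that {\rm(U)} fails with $f=0$.
\end{theorem}

Hence, among the classes $C^{0,\beta}$ in dimension $d\ge2$, the only case that we leave open is $d=3$, $\beta=\frac12$.

The same threshold governs the description of the population by a flow after the initial time. Since $u$ need not be Lipschitz in our setting, we use the Lagrangian notion of solution of \eqref{MFG} (see for instance \cite{CC}).

\begin{definition}
An \emph{equilibrium} is a Borel probability measure $\eta$ on $C([0,T],\R^d)$ such that, with $m(t):=\pi_t\sharp\eta$,
\begin{itemize}
\item[1)] $m(0)=m_0$;
\item[2)] $\eta$-a.e.\ $\gamma$ is optimal for $(\gamma(0),0)$, for the costs $f=F(\cdot,\cdot,m)$ and $g=G(\cdot,m(T))$.
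\end{itemize}
It has a \emph{continuous flow from $s$ to $s'$} if there is a continuous map $\Phi:\supp m(s)\to\R^d$ with $\gamma(s')=\Phi(\gamma(s))$ for $\eta$-a.e.\ $\gamma$. In this case $m(s')=\Phi\sharp m(s)$.
\end{definition}

\begin{theorem}\label{thm:mfg}
\begin{enumerate}
\item Assume {\rm(H1)} and \eqref{omega}, and let $m_0$ have compact support. Every equilibrium for which $F(\cdot,\cdot,m)$ satisfies {\rm(H2)} and $G(\cdot,m(T))\in C^\omega$ has a continuous flow from $s$ to $s'$ whenever $0<s<s'\le T$.
\item In Example \ref{ex4}, let $T=1$, $F=0$ and let $m_0$ be uniform on the unit ball. There are $G\in C^{0,1/2}$, independent of $m$, and an equilibrium which has no continuous flow from $s$ to $s'$ for any $0<s\le\frac12<s'\le1$.
\item In Example \ref{ex6}, let $T=1$, $F=0$, $m_0=\delta_0$ and $\rho(x)=e^{-|x|^2}$. There is $g_0\in C^{0,1/2}$ such that the game with the strictly monotone coupling $G(x,m)=g_0(x)+\rho\star m(x)$ has exactly one equilibrium. It satisfies
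\[
m(t)=(1-t)\,\delta_{(t,0,\dots,0)}+\text{\rm(a measure without atoms)},\qquad 0\le t\le1 .
\]
In particular, for $0\le s<s'\le1$, $m(s')$ is not the push-forward of $m(s)$ by any map.
\end{enumerate}
\end{theorem}

Section \ref{sect:oc} proves (U) under \eqref{omega}. Section \ref{sect:crit} gives a criterion for a family of curves to be optimal for a H\"older terminal cost. We apply it in Section \ref{sect:proof} to prove Theorems \ref{thm:main} and \ref{thm:ex}. Section \ref{sect:pop} contains the proof of Theorem \ref{thm:mfg}, and the Appendix that of Theorem \ref{thm:low}.

\section{The optimal control problem}\label{sect:oc}

In this section we assume (H1)--(H2), and $g$ is bounded and continuous. We start with a standard fact.

\begin{lemma}\label{lem:comp}
Optimal trajectories exist for every $(x,t)$. Those which start at time $0$ from a given compact set form a compact subset of $C([0,T],\R^d)$.
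\end{lemma}

\begin{proof}
Controls which do at least as well as $\alpha=0$ are bounded in $L^2$, uniformly in $x$. If $x_n\to x$ and $\alpha_n\rightharpoonup\alpha$ weakly in $L^2$, the trajectories converge uniformly and the cost is lower semicontinuous along the sequence. This gives existence. The cost of a fixed control is continuous in the initial point, so $\alpha$ is optimal for $x$ if each $\alpha_n$ is optimal for $x_n$.
\end{proof}

The next lemma gives the Hamiltonian system of \cite{MMMT1}, without a condition on $p(T)$. The idea of obtaining a multiplier from a non-Lipschitz penalty by a Taylor expansion is known in nonlinear programming; see Yang and Meng \cite{YM}.

\begin{lemma}\label{lem:normal}
Let $g\in C^\omega$, where $\omega$ satisfies \eqref{omega}. If $\alpha$ is an optimal control, with trajectory $x(\cdot)$, there is an absolutely continuous $p(\cdot)$ such that $\alpha=(pB(x))^T$ and
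\begin{equation}\label{ham}
x'=B(x)B^T(x)p^T,\qquad p'=-D_xH(x,p)+D_xf(x,s).
\end{equation}
In particular $x(\cdot)$ is analytic in $(t,T)$.
\end{lemma}

\begin{proof}
Let $X_j$ be the columns of $B$ and $A(s)=\sum_j\alpha_j(s)DX_j(x(s))$. For $v\in L^2$ define $y_v$ and $\Lambda(v)$ by
\[
y_v'=Ay_v+B(x)v,\quad y_v(t)=0,\qquad
\Lambda(v)=\int_t^T\big[\alpha\cdot v+D_xf(x,s)\,y_v\big]ds .
\]
Fix $v$. Since $B$ has bounded second derivatives, Gronwall's lemma shows that the trajectory of $\alpha+\varepsilon v$ is $x+\varepsilon y_v+O(\varepsilon^2)$, uniformly on $[t,T]$. Suppose that $y_v(T)=0$. Then for some $C>0$ and all small $\varepsilon>0$,
\[
0\le J(\alpha\pm\varepsilon v)-J(\alpha)\le\pm\varepsilon\Lambda(v)+C\varepsilon^2+C\omega(C\varepsilon^2).
\]
Dividing by $\varepsilon$ and using \eqref{omega}, we get $\Lambda(v)=0$. Thus $\Lambda$ vanishes on the kernel of the linear map $v\mapsto y_v(T)\in\R^d$, and there is a covector $\lambda$ with
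\begin{equation}\label{mult}
\Lambda(v)=\lambda\,y_v(T)\qquad\text{for all }v\in L^2 .
\end{equation}
Let $p$ solve $p'=-pA+D_xf(x,s)$ with $p(T)=\lambda$. Then $(p\,y_v)'=D_xf\,y_v+pB(x)v$, and \eqref{mult} becomes $\int\alpha\cdot v=\int pB(x)v$. Hence $\alpha=(pB(x))^T$ and $pA=D_xH(x,p)$, which gives \eqref{ham}. The right-hand side of \eqref{ham} is analytic, and so are its solutions.
\end{proof}

\begin{proposition}\label{prp:U}
If, for every $(x,t)$, all optimal trajectories are analytic in $(t,T)$, then {\rm(U)} holds. This is the case when $g\in C^\omega$ and $\omega$ satisfies \eqref{omega}.
\end{proposition}

\begin{proof}
The first assertion is the argument of \cite[Proposition 2.1]{MMMT1}. Let $\tilde x$ be optimal for $(x_\star(s),s)$. The curve which follows $x_\star$ up to time $s$ and $\tilde x$ afterwards is optimal for $(x,t)$, hence analytic. It agrees with the analytic curve $x_\star$ on $(t,s)$, and therefore everywhere. The second assertion is Lemma \ref{lem:normal}.
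\end{proof}

\section{The construction of the terminal cost}\label{sect:crit}

In this section $T=1$ and $f=0$. We assume that $B$ satisfies (H1), that only its first two columns are nonzero, and that the first two equations in \eqref{dyn} are $x_1'=\alpha_1$, $x_2'=\alpha_2$. A trajectory from the origin is then determined by its projection $z=(x_1,x_2)$, and its end point does not change if $z$ is reparametrized by arc length. The length $L$ of $z$ satisfies
\begin{equation}\label{CS}
L^2\le\int_0^1|\alpha|^2ds,
\end{equation}
and equality implies that $|z'|$ is constant.

For $0<\delta\le\frac12$, let $\mathcal G_\delta$ be the set of $\phi\in C^2([-1,1])$ with $\phi(0)=0$, $|\phi'|\le\delta$ and $|\phi''|\le\delta$. The unit tangent and the curvature of the graph of $\phi$ are
\[
\tau=(\tau_1,\tau_2)=\frac{(1,\phi')}{\sqrt{1+\phi'^2}},\qquad \kappa=\tau_2'=\frac{\phi''}{(1+\phi'^2)^{3/2}} .
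\]
Let $\gamma_\phi:[0,1]\to\R^d$ be the trajectory from the origin with $z'=\tau(x_1)$. Its projection runs along the graph of $\phi$ with unit speed.

\begin{definition}
A \emph{competitor} of $\phi\in\mathcal G_\delta$ is a trajectory $x:[0,L]\to\R^d$ such that
\[
x(0)=0,\qquad |z'|=1\ \text{a.e.},\qquad L\le1,\qquad \varepsilon:=|x(L)-\gamma_\phi(1)|\le\delta .
\]
With $dx_1=x_1'\,ds$, we associate to it
\[
\xi=x_2-\phi(x_1),\qquad E=\frac12\int_0^L|z'-\tau(x_1)|^2ds,\qquad R=\int_0^L\kappa(x_1)\,\xi\,dx_1 .
\]
\end{definition}

Since $B$ is bounded, all competitors stay in a fixed ball. Note also that $\xi(0)=0$ and $|\xi(L)|\le2\varepsilon$.

\begin{lemma}\label{lem:cal}
Every competitor satisfies:
\begin{enumerate}
\item $1-L\le R-E+3\varepsilon$;
\item $\sup\xi^2\le\int_0^L\xi'^2ds\le4E$ and $E\le3\delta$;
\item the set $Z=\{s:\ x_1'(s)<\frac12\}$ has measure at most $32E$.
\end{enumerate}
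\end{lemma}

\begin{proof}
Let $\ell$ be the first coordinate of $\gamma_\phi(1)$. Then $\int_0^\ell\sqrt{1+\phi'^2}\,dr=1$, so $\ell\ge1-\delta^2/2$, and $|x_1(L)-\ell|\le\varepsilon$.

1. We have $\frac12|z'-\tau|^2=1-\tau\cdot z'$ and $\tau\cdot z'=\sqrt{1+\phi'^2}\,x_1'+\tau_2\,\xi'$. An integration by parts gives
\[
L-E=\int_0^{x_1(L)}\sqrt{1+\phi'^2}\,dr+\tau_2(x_1(L))\,\xi(L)-R\ \ge\ 1-2\varepsilon-\varepsilon-R .
\]

2. Since $\xi'=(-\phi',1)\cdot(z'-\tau)$, we have $\xi'^2\le2|z'-\tau|^2$. The bound on $\sup\xi^2$ follows from $\xi(0)=0$ and $L\le1$. Moreover
\[
E\le\int_0^L|z'-(1,0)|^2ds+\int_0^L|\tau-(1,0)|^2ds\le2(L-x_1(L))+\delta^2\le2\delta^2+2\varepsilon\le3\delta .
\]

3. Since $\tau_1>\frac34$, we have $|z'-\tau|>\frac14$ on $Z$.
\end{proof}

An integral $\int P^2dx_1$ does not control $\|P\|_{L^2}$ by itself, because $x_1$ may decrease. The next lemma bounds the defect. It is a form, with free end point, of an estimate of Liu and Sussmann \cite{LS}; variants are used in \cite{CJ,RSS}.

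\begin{lemma}\label{lem:LS}
There is an absolute constant $C$ such that, for every competitor and every $\lambda$-Lipschitz function $P:[0,L]\to\R$ with $P(0)=0$,
\[
\|P\|_{L^2}\le2\,\Big|\int_0^LP^2dx_1\Big|^{1/2}+C\lambda E^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $N=\|P\|_{L^2}$ and $M=\max|P|=|P(s_0)|$, which we may assume positive. Then $s_0\ge M/\lambda$, and $|P(s)|\ge M-\lambda(s_0-s)$ on $[s_0-M/\lambda,s_0]$. Hence $M^3\le3\lambda N^2$. By Lemma \ref{lem:cal},
\[
\frac{N^2}2-\int_0^LP^2dx_1=\int_0^LP^2\Big(\frac12-x_1'\Big)ds\le\frac32M^2|Z|\le48\,(3\lambda)^{2/3}N^{4/3}E .
\]
So either $N^2\le4\,|\int P^2dx_1|$ or $N^{2/3}\le192\,(3\lambda)^{2/3}E$.
\end{proof}

We can now construct the terminal cost. It is an exact penalization in the sense of \cite{Cl}, with a H\"older penalty.

\begin{proposition}\label{prp:crit}
Let $0<\beta\le1$, and let $\mathcal F\subset\mathcal G_\delta$ be a nonempty family such that $S=\{\gamma_\phi(1):\phi\in\mathcal F\}$ is compact. Assume that there is $K_0$ such that
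\begin{equation}\label{key}
R\le\tfrac12E+K_0\,\varepsilon^\beta
\end{equation}
for every $\phi\in\mathcal F$ and every competitor of $\phi$. Then there is $K>0$ such that, for
\[
g(y)=\min\{1,\,2K\dist(y,S)^\beta\}\in C^{0,\beta},
\]
the optimal trajectories for $(0,0)$ are exactly the curves $\gamma_\phi$, $\phi\in\mathcal F$. Their cost is $\frac12$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:cal} and \eqref{key}, competitors satisfy
\begin{equation}\label{calm}
1-L+\tfrac12E\le(K_0+3)\,\varepsilon^\beta .
\end{equation}
Put $K=\max\{K_0+3,\delta^{-\beta}\}$. Consider any control $\alpha$. Let $y$ be the end point of its trajectory from the origin and $L$ the length of the projection. For each $\phi\in\mathcal F$,
\[
\tfrac12(1-L^2)\le1-L\le K|y-\gamma_\phi(1)|^\beta .
\]
Indeed the last inequality is obvious if $L>1$ or $|y-\gamma_\phi(1)|>\delta$, and otherwise it follows from \eqref{calm}. With \eqref{CS} we get
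\[
J(\alpha)\ge\min\big\{1,\ \tfrac12+K\dist(y,S)^\beta\big\}.
\]
Each $\gamma_\phi$ has cost $\frac12$, so it is optimal.

Conversely, let $J(\alpha)=\frac12$. Then $y=\gamma_\phi(1)$ for some $\phi\in\mathcal F$, and $\int|\alpha|^2=1$. Thus $L\le1$, and \eqref{calm} with $\varepsilon=0$ gives $L=1$ and $E=0$. Equality holds in \eqref{CS}, so the trajectory is already parametrized by arc length. Now $E=0$ means that $z'=\tau(x_1)$.
\end{proof}

\section{Proof of the main Theorem}\label{sect:proof}

We check \eqref{key} with $\beta=\frac12$ in the two examples. In the next two proofs, $C$ denotes constants which do not depend on $\delta$, on the parameters $a$ and $c$, or on the competitor.

Let $\psi(r)=e^{-1/(r-1/2)}$ for $r>\frac12$ and $\psi(r)=0$ for $r\le\frac12$.

\begin{lemma}\label{lem:4}
In Example \ref{ex4} there are $\delta,a_0>0$ such that $\mathcal F=\{a\psi:|a|\le a_0\}$ is contained in $\mathcal G_\delta$ and satisfies \eqref{key} with $\beta=\frac12$.
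\end{lemma}

\begin{proof}
Let $\phi=a\psi\in\mathcal G_\delta$ with $|a|\le1$, and put $b(r)=(r-\frac12)^2$. Then $b\phi'=\phi$. Consequently $x_3=x_4=0$ along $\gamma_\phi$, while along a competitor
\begin{equation}\label{dx3}
x_3'=\chi\,\big(b(x_1)\,\xi'-\xi\,x_1'\big).
\end{equation}
We solve the adjoint equation $(bq)'+q=\kappa$ by setting
\[
q(r)=\frac1{b(r)\psi(r)}\int_{1/2}^r\psi\kappa\quad\text{for }r>\tfrac12,\qquad q(r)=0\quad\text{for }r\le\tfrac12 .
\]
Since $\psi$ is nondecreasing and $|\kappa|\le|\psi''|$, we have $|q(r)|\le b(r)^{-1}\int_{1/2}^r|\psi''|$. Hence $q$ and $q'=(\kappa-(1+b')q)/b$ tend to zero faster than any power of $r-\frac12$ as $r\downarrow\frac12$, uniformly in $a$. Therefore $q\in C^1([-1,1])$ and $\|q\|_{C^1}\le C$.

We integrate by parts twice, using \eqref{dx3} in between. With $b$ and $q$ evaluated at $x_1(s)$,
\[
R=\big[bq\,\xi\big]_0^L-\int_0^Lq\,(b\,\xi'-\xi\,x_1')\,ds
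=\Big[bq\,\xi-\frac q\chi\,x_3\Big]_0^L+\int_0^Lx_3\,\frac d{ds}\Big(\frac q\chi\Big)ds .
\]
The boundary terms are at most $C\varepsilon$, and $|\frac d{ds}(q/\chi)|\le C$. The function $P=x_3e^{-x_3^2/2}$ vanishes at $s=0$ and satisfies $|P'|\le C$ and $|x_3|\le C|P|$. Moreover $|\int P^2dx_1|=|x_4(L)|\le\varepsilon$. Lemma \ref{lem:LS} and the bound $E\le3\delta$ give
\[
R\le C\big(\varepsilon+\|P\|_{L^2}\big)\le C\varepsilon^{1/2}+C\delta^{1/2}E .
\]
We fix $\delta$ so that $C\delta^{1/2}\le\frac12$, and then $a_0\le1$ so that $a_0\psi\in\mathcal G_\delta$.
\end{proof}

\begin{lemma}\label{lem:6}
In Example \ref{ex6} there are $\delta,a>0$ such that the family of the functions
\[
\phi_c(r)=\arcsin\big(a\,(r-c)_+^4\big),\qquad 0\le c\le1,
\]
is contained in $\mathcal G_\delta$ and satisfies \eqref{key} with $\beta=\frac12$.
\end{lemma}

\begin{proof}
For $0<a\le\frac12$ we have $\|\phi_c\|_{C^3([-1,1])}\le Ca$ and $\cos\phi_c\ge\frac12$. Suppose that $\phi=\phi_c\in\mathcal G_\delta$. Along a trajectory from the origin, define
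\[
\zeta=\sin x_2-a(x_1-c)_+^4,\qquad w=x_3-\frac a5(x_1-c)_+^5,\qquad P=V-cW .
\]
These three functions vanish at $s=0$, and
\begin{equation}\label{id6}
w'=\zeta\,x_1',\qquad P=\chi\,\big((x_1-c)\zeta-5w\big),\qquad (x_4-2cx_5+c^2x_6)'=P^2x_1' .
\end{equation}
Along $\gamma_\phi$ we have $\zeta=0$, hence $w=0$, $P=0$ and $x_4-2cx_5+c^2x_6=0$. For a competitor it follows that $|w(L)|\le2\varepsilon$ and $|\int P^2dx_1|\le3\varepsilon$. Since $|P'|\le C$, Lemma \ref{lem:LS} yields
\begin{equation}\label{P6}
\|P\|_{L^2}\le C\varepsilon^{1/2}+C\delta^{1/2}E .
\end{equation}

Put $\tilde\kappa=\kappa/\cos\phi$, so that $|\tilde\kappa|\le2\delta$ and $\|\tilde\kappa\|_{C^1}\le C$. By Taylor's formula $|\zeta-\xi\cos\phi(x_1)|\le\xi^2/2\le2E$. Hence
\[
R\le\int_0^L\tilde\kappa(x_1)\,\zeta\,dx_1+4\delta E .
\]
The function
\[
Q(r)=\int_0^1\theta^4\,\tilde\kappa\big(c+\theta(r-c)\big)\,d\theta
\]
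satisfies $\|Q\|_{C^1}\le C$ and solves the adjoint equation $(r-c)Q'+5Q=\tilde\kappa$. By \eqref{id6} and an integration by parts,
\[
\int_0^L\tilde\kappa\,\zeta\,dx_1=\int_0^LQ'\,(x_1-c)\,\zeta\,dx_1+5\int_0^LQ\,w'\,ds
=5\big[Qw\big]_0^L+\int_0^LQ'\,\frac P\chi\,dx_1 ,
\]
where $Q$ and $Q'$ are evaluated at $x_1(s)$. Together with \eqref{P6}, this gives $R\le C\varepsilon^{1/2}+C\delta^{1/2}E$. We fix $\delta$ so that $C\delta^{1/2}\le\frac12$, and then $a$ so that all the $\phi_c$ belong to $\mathcal G_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
In both lemmas $\gamma_\phi$ depends continuously on a parameter in a compact interval. So $S$ is compact, and Proposition \ref{prp:crit} applies.

1. The curves $\gamma_{a\psi}$ are $C^\infty$ and equal $(s,0,0,0)$ for $s\le\frac12$. For $s>\frac12$ we have $x_1>\frac12$, and the position determines $a=x_2/\psi(x_1)$.

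2. Set $\gamma^c=\gamma_{\phi_c}$. For $s\le c$ we have $\gamma^c(s)=(s,0,\dots,0)$. For $s>c$ the point $x=\gamma^c(s)$ satisfies
\begin{equation}\label{recover}
x_2>0,\qquad c=x_1-\frac{5x_3}{\sin x_2}.
\end{equation}
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sufficiency of \eqref{omega} is Proposition \ref{prp:U}. If \eqref{omega} fails, then $\omega(r)\ge c_0\min\{\sqrt r,1\}$ for some $c_0>0$, so $C^{0,1/2}\subset C^\omega$. Restrictions of optimal trajectories to $[s,T]$ are optimal. Hence Point 1 of Theorem \ref{thm:ex} contradicts (U) for $d=4$ and $T=1$. For another horizon we replace $x(\cdot)$ by $x(\cdot/T)$ and $g$ by $g/T$. For $d>4$ we add the equations $x_i'=\alpha_i$, $i\ge5$, and keep $g$ independent of the new variables.
\end{proof}

\section{The evolution of the population}\label{sect:pop}

\begin{proof}[Proof of Theorem \ref{thm:mfg}]
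In all three cases Lemma \ref{lem:comp} shows that the support of an equilibrium $\eta$ is a compact set of optimal trajectories. In particular $\pi_s(\supp\eta)=\supp m(s)$.

1. By Proposition \ref{prp:U}, two curves of $\supp\eta$ which meet at a time $s>0$ coincide on $[s,T]$. So the compact set $\{(\gamma(s),\gamma(s')):\gamma\in\supp\eta\}$ is the graph of a map on $\supp m(s)$. A map with compact graph is continuous.

2. By Lemma \ref{lem:4}, Proposition \ref{prp:crit} applies to $\mathcal F=\{a_0\psi,-a_0\psi\}$. Let $G$ be the resulting cost, and let $\gamma_\pm$ be the two optimal trajectories from the origin. The reflection $\iota(x)=(x_1,-x_2,-x_3,x_4)$ preserves $G$ and $m_0$, maps optimal trajectories to optimal trajectories, and exchanges $\gamma_+$ and $\gamma_-$.

By Lemma \ref{lem:comp} there is a Borel selection of optimal trajectories starting in the closed unit ball. The image of $m_0$ under this selection is an equilibrium. Its average $\eta$ with its reflection is an equilibrium too, since $G$ does not depend on $m$. The support of $\eta$ contains a curve which starts at the origin, so by symmetry it contains both $\gamma_+$ and $\gamma_-$. If $\Phi$ were a continuous flow, the identity $\gamma(s')=\Phi(\gamma(s))$ would hold on all of $\supp\eta$. This is impossible, because $\gamma_+(s)=\gamma_-(s)$ and $\gamma_+(s')\ne\gamma_-(s')$.

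3. Let $g$ and $\gamma^c$ be as in Point 2 of Theorem \ref{thm:ex}. Let $\eta$ be the image of the Lebesgue measure on $[0,1]$ under $c\mapsto\gamma^c$, and put $\mu=\pi_1\sharp\eta$ and $g_0=g-\rho\star\mu$. Then $G(\cdot,\mu)=g$, so $\eta$ is an equilibrium. At time $t$ the curves with $c\ge t$ are at $(t,0,\dots,0)$, while $c\mapsto\gamma^c(t)$ is injective on $[0,t)$ by \eqref{recover}. This gives the formula for $m(t)$. Any push-forward of $m(s)$ has an atom of mass at least $1-s$, and $m(s')$ has no such atom.

For uniqueness we use the monotonicity argument of \cite{LL}. Let $\tilde\eta$ be an equilibrium, $\tilde\mu=\pi_1\sharp\tilde\eta$ and $\varphi=\rho\star(\tilde\mu-\mu)$, so that $G(\cdot,\tilde\mu)=g+\varphi$. For the terminal cost $g$, every trajectory from the origin costs at least $\frac12$, and each $\gamma^c$ costs exactly $\frac12$. Hence optimality for $g+\varphi$ implies
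\[
\varphi(\gamma(1))\le\varphi(\gamma^c(1))\qquad\text{for $\tilde\eta$-a.e.\ $\gamma$ and every $c$.}
\]
Integrating, we get $\int\rho\star(\tilde\mu-\mu)\,d(\tilde\mu-\mu)\le0$. The Fourier transform of $\rho$ is positive, so $\tilde\mu=\mu$ and $\varphi=0$. By Theorem \ref{thm:ex}, $\tilde\eta$ is then concentrated on the compact set $\{\gamma^c:c\in[0,1]\}$. The map $\pi_1$ is injective on this set, so $\tilde\eta=\eta$.
\end{proof}

\appendix
\section{Appendix}

We prove here the two parts of Theorem \ref{thm:low}.

\subsection{The case $d=2$}

The dynamics are $x_1'=h_{11}\alpha_1$ and $x_2'=h_{21}(x_1)\alpha_1+h_{22}(x_1)\alpha_2$. By Proposition \ref{prp:U} it is enough to show that each optimal trajectory $x(\cdot)$ is analytic. By the proof of Lemma \ref{lem:normal}, this is true as soon as \eqref{mult} holds. The optimal control minimizes the integral in \eqref{cost} among the controls with the same end point, and both this integral and the end point are $C^1$ functions of $\alpha\in L^2$. There are three cases.

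Suppose that $h_{22}(x_1(s_0))\ne0$ for some $s_0$. If a covector $\lambda$ annihilates all the vectors $y_v(T)$, the solution of $p'=-pA$, $p(T)=\lambda$ satisfies $pB(x)\equiv0$. Since $B(x(s_0))$ is invertible, $p(s_0)=0$, and so $\lambda=0$. Thus $v\mapsto y_v(T)$ is onto, and the Lagrange multiplier rule gives \eqref{mult}.

Suppose that $h_{22}(x_1(\cdot))\equiv0$ but $h_{22}\not\equiv0$. The zeros of $h_{22}$ are isolated, so $x_1$ is constant. Then $\alpha_1=0$ and the trajectory is constant.

Suppose finally that $h_{22}\equiv0$. Then $x_2-h_{11}^{-1}\int_0^{x_1}h_{21}$ is constant along every trajectory, so fixing the end point amounts to fixing $x_1(T)$. This is a nonconstant affine function of the control, and the multiplier rule again gives \eqref{mult}.\qed

\subsection{The case $d=3$}

We may assume that $T=1$ and $\frac13\le\beta<\frac12$. Let $\nu=\frac1{2\beta}-1\in(0,\frac12]$, and fix an integer $k$ with $\nu(k-3)\ge5$; thus $k\ge13$. For $c\in[\frac12,1)$ consider the following variant of the systems in \cite{CJ,RSS}, which satisfies (H1):
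\[
x_1'=\alpha_1,\quad x_2'=\alpha_2,\quad x_3'=P^2\alpha_1,\qquad
P=e^{-x_1^2-x_2^2}\,x_2\big(x_2-(x_1-c)^k\big).
\]
Let $\phi(x_1)=(x_1-c)_+^k$. Given $\delta$, we take $c$ so close to $1$ that $\phi\in\mathcal G_\delta$. We claim that $\mathcal F=\{0,\phi\}$ satisfies \eqref{key} if $\delta$ is small. Proposition \ref{prp:crit} then provides two optimal trajectories which coincide exactly on $[0,c]$, and (U) fails.

For the function $0$ we have $R=0$. Consider a competitor of $\phi$. Below, $C$ depends only on $k$. Put $\Delta=E+\varepsilon^\beta$. If $\Delta=0$, then $\xi=0$ and $R=0$. Otherwise define $\sigma>0$ by $\Delta=\sigma^{2k-6}$. Since $\Delta\le3\delta+\delta^\beta$, the number $\sigma$ is as small as we wish when $\delta$ is small. Along $\gamma_\phi$ we have $x_3=0$, so $|\int P^2dx_1|\le\varepsilon$. Lemmas \ref{lem:cal} and \ref{lem:LS} give
\begin{equation}\label{est3}
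\|P\|_{L^2}\le C\Delta^{1+\nu}\le C\sigma^{2k+4},\qquad \sup|\xi|\le\|\xi'\|_{L^2}\le2\sigma^{k-3}.
\end{equation}
Write $r=x_1-c$. Then $|\kappa(x_1)|\le Cr_+^{k-2}$, and $|\xi(\xi+r^k)|\le C|P|$ wherever $r>0$.

We first show that
\begin{equation}\label{side}
\xi\ge-\tfrac12r^k\qquad\text{at all times when }r>\sigma .
\end{equation}
Suppose that this fails at a time $s_0$. By Point 3 of Lemma \ref{lem:cal}, $r\ge\sigma-32E\ge\sigma/2$ on $[s_0,L]$. Let $\vartheta=\frac12(\sigma/2)^k$. Then $\xi(s_0)<-\vartheta$, whereas $|\xi(L)|\le2\varepsilon\le2\sigma^{2k-6}<\vartheta/2$ for small $\sigma$. So there is an interval $I\subset[s_0,L]$ on which $\xi$ passes from $-\vartheta$ to $-\vartheta/2$ and stays between these values. On $I$ we have $\xi+r^k\ge\vartheta$, hence $\vartheta^2\le C|P|$. By \eqref{est3},
\[
\sigma^{3k}\le C\vartheta^3\le C\int_I|P|\,|\xi'|\,ds\le C\sigma^{3k+1}.
\]
This is false for small $\sigma$, which proves \eqref{side}.

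Where $r>\sigma$, \eqref{side} gives $|\xi|\le Cr^{-k}|P|$, so $|\kappa\xi|\le C\sigma^{-2}|P|$. Where $r\le\sigma$, we have $|\kappa\xi|\le C\sigma^{k-2}\sigma^{k-3}$. Therefore
\[
R\le C\sigma^{2k+2}+C\sigma^{2k-5}\le C\sigma\Delta\le\tfrac12\big(E+\varepsilon^\beta\big)
\]
if $\delta$ is small. This is \eqref{key}.\qed

\begin{thebibliography}{99}
\bibitem{CC} P. Cannarsa, R. Capuani, \emph{Existence and uniqueness for Mean Field Games with state constraints}, in: PDE Models for Multi-Agent Phenomena, Springer INdAM Ser. 28, 2018.
\bibitem{C} P. Cardaliaguet, \emph{Notes on Mean Field Games}, from P.-L. Lions' lectures at the Coll\`ege de France.
\bibitem{CLN} N. Cavallucci, E. Le Donne, S. Nicolussi Golo, \emph{Carnot geodesics with H\"older controls}, arXiv:2610.38481.
\bibitem{CJ} Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, A. Socionovo, \emph{Not all sub-Riemannian minimizing geodesics are smooth}, preprint, 2025.
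\bibitem{Cl} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--251.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.
\bibitem{LDL} E. Le Donne, L. Lokutsievskiy, \emph{Besov regularity of sub-Riemannian geodesics}, arXiv:2612.40026.
\bibitem{LS} W. Liu, H. J. Sussmann, \emph{Shortest paths for sub-Riemannian metrics on rank-two distributions}, Mem. Amer. Math. Soc. 118 (1995), no. 564.
\bibitem{MMMT1} P. Mannucci, C. Marchi, C. Mariconda, N. Tchou, \emph{A note on non-coercive first order Mean Field Games with analytic data}, arXiv:1805.01147.
\bibitem{MMMT2} P. Mannucci, C. Marchi, C. Mariconda, N. Tchou, \emph{Non-coercive first order Mean Field Games}, J. Differential Equations 269 (2020); arXiv:1811.12710.
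\bibitem{MR} T. Mietton, L. Rizzi, \emph{Branching geodesics in sub-Riemannian geometry}, Geom. Funct. Anal. 30 (2020); arXiv:2002.12293.
\bibitem{M} R. Montgomery, \emph{Abnormal minimizers}, SIAM J. Control Optim. 32 (1994), 1605--1620.
\bibitem{RSS} T. Rossi, A. J. A. Schiavoni Piazza, A. Socionovo, \emph{Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds}, arXiv:2603.23068.
\bibitem{YM} X. Q. Yang, Z. Q. Meng, \emph{Lagrange multipliers and calmness conditions of order $p$}, Math. Oper. Res. 32 (2007), 95--101.
\end{thebibliography}

\end{document}
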